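\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{Reconstruction of Integers from Pairwise Distances: Counting the Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of integers determines the set of its pairwise distances, but the converse can fail. Jaganathan and Hassibi showed that a uniformly random subset of $\{0,\dots,n-1\}$ with $k\le n^{1/2-\eps}$ elements can be recovered from its distances, given without multiplicities, with probability tending to one. We ask how small the probability of failure can be made, and how much of the randomness is needed.

For fixed $\eps$, large $k$ and $k\le n^{1/2-\eps}$, we construct examples which force every recovery method to fail on $n^{k/2-o(k)}$ of the $k$-element sets. We match this bound with a deterministic polynomial-time algorithm which fails on only $n^{k/2+o(k)}$ of them. Thus $\frac12k\log n$ is the sharp min-entropy threshold for recovery under arbitrary distributions. For $k=\lfloor n^{1/2-\eps}\rfloor$ uniformly random points, the optimal failure probability is $n^{-(\eps+o(1))k}$, and the number of points that an adversary must add to prevent exact recovery is $(2\eps+o(1))k$ with high probability.
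\end{abstract}

\section{Introduction}

The \emph{distance set} of a finite set of integers $V$ is $W=\{|u-v|:u,v\in V\}$. Multiplicities are not recorded. This paper is about the sets which cannot be recovered from $W$.\footnote{The sets $s\pm V$, with $s$ an integer, are called \emph{copies} of $V$. To recover $V$ means to output a copy.} For instance, $V=\{0,11,13,14,17,21\}$ has
\[
W=\{0,1,2,3,4,6,7,8,10,11,13,14,17,21\},
\]
and so does $V\cup\{10\}$. Jaganathan and Hassibi \cite{jh} showed that almost all sufficiently sparse subsets of $[n]=\{0,\dots,n-1\}$ can be recovered. We determine, to first order in the exponent, how many exceptions there must be. The answer gives guarantees for sets that are far from uniformly random, as they are in both standard applications.

\subsection{Phase Retrieval}

The Fourier magnitude of a signal determines its autocorrelation. In the absence of cancellation, a signal with support $V$ has an autocorrelation with support $V-V=W\cup(-W)$. Two-stage methods first find $V$ from $W$ and then find the amplitudes \cite{joh}. The positions of atoms or stars are correlated, so it is useful to know which distributions of $V$ allow the first stage to succeed.

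\subsection{Computational Biology}

A partial digest experiment measures the distances between restriction sites on a DNA strand \cite{ssl}. Repeats can place some of the sites in rigid patterns. A conservative model lets some sites be random and lets an adversary choose the others.

\section{Contributions}

When multiplicities are known, the possible ambiguities are described by polynomial factorization \cite{rs,ssl}. That description does not apply to distance sets, where even the number of points is unknown.

The closest earlier result is that of \cite{jh}. It recovers a uniformly random $k$-subset of $[n]$, for $k=O(n^{1/2-\eps})$, with failure probability below any fixed $\delta$ once $n$ is large. The error terms in its proof decay at best like a fixed power of $n$. Jaganathan, Oymak and Hassibi \cite{joh} analyze an $O(k^4)$ version of the algorithm for independent Bernoulli supports, and allow certain errors in $W$ when $k=O(n^{1/4-\eps})$. In \cite{joh2} they argue that the approach must break down when $k$ reaches the order $\sqrt{n\log n}$, because $W$ fills up. We know of no earlier work which finds the optimal failure probability, or which treats arbitrary distributions or adversarial points.

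In this work, we show that the number of unavoidable exceptions is $n^{k/2+o(k)}$ as $k\to\infty$ with $k\le n^{1/2-\eps}$. The lower bounds come from explicit constructions, and a polynomial-time algorithm attains the exponent. The degree of its running time depends on $\eps$, unlike that of \cite{joh}. The count also explains the exponent $1/2$ in \cite{jh}: there are roughly $(n/k)^k$ sets in all, and this exceeds $n^{k/2}$ exactly when $k<\sqrt n$.

Several tools are borrowed. The intersection step is that of \cite{jh}; see also \cite{fch}. Counting sets through the rank of their additive relations is a familiar method, used for example by Green \cite{green}. Describing a set by a small sample and a short list of candidates follows the container idea of Kleitman and Winston \cite{kw}. Section \ref{sec:adv} uses Kahn's matching theorem \cite{kahn} and a discrete form of the hexagonal distribution of Borel and Ville \cite{bv}.

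\section{Main Result}

A \emph{decoder} is any map from distance sets to integer sets, with no limit on its running time. Let $F_k$ be the number of $k$-subsets of $[n]$ which a given decoder fails to recover. Logarithms are natural.

\begin{thm}[Main Result]\label{main}
Fix $0<\eps<1/2$. There are constants $C=C(\eps)$ and $c>0$ such that the following hold for $n>n(\eps)$ and $12\le k\le n^{1/2-\eps}$.
\begin{enumerate}[(i)]
\item Every decoder has $F_k+F_{k+1}\ge c^k\,n^{\lfloor k/2\rfloor}$.
\item Every decoder, even one designed for the given $n$ and $k$, has
\[
F_k\ge c^k\,n^{-4}\,(n/\log n)^{k/2}.
\]
\item Algorithm \ref{algo}, which is deterministic, is not told $n$ or $k$, and uses $k^{O(1/\eps)}$ arithmetic operations, has
\[
F_k\le C^k\,n^{k/2+C\sqrt k}.
\]
Apart from at most this many $k$-subsets $V$, the only sets with at most $k$ elements and the same distance set as $V$ are the copies of $V$.
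\end{enumerate}
\end{thm}

Let $\delta_k=F_k/\binom nk$ be the failure probability in the uniform model of \cite{jh}.

\begin{cor}[Failure probability]\label{prob}
Let $n>n(\eps)$ and $\log^2n\le k\le n^{1/2-\eps}$. For suitable $C'=C'(\eps)$ and $c'>0$, Algorithm \ref{algo} has $\delta_k\le(C'k/\sqrt n)^k$, while every decoder has
\[
\max(\delta_k,\delta_{k+1})\ge\Big(\frac{c'k}{\sqrt n}\Big)^k
\qquad\text{and}\qquad
\delta_k\ge\Big(\frac{c'k}{\sqrt{n\log n}}\Big)^k .
\]
For $k=\lfloor n^{1/2-\eps}\rfloor$, the smallest possible $\delta_k$ is therefore $n^{-(\eps+o(1))k}$.
\end{cor}

\begin{cor}[Arbitrary distributions]\label{ent}
Fix $0<\eps<1/2$ and let $k>k(\eps)$.
\begin{enumerate}[(i)]
\item Let $V$ be a random $k$-subset of $[n]$ which takes no value with probability above $n^{-(1/2+\eps)k}$. Then Algorithm \ref{algo}, with parameter $\eps/2$, fails with probability at most $n^{-\eps k/2}$.
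\item If $k\le n^{1/2-\eps}$, there is a random $k$-subset of $[n]$ which takes no value with probability above $n^{-(1/2-\eps)k}$, and on which every decoder fails with probability at least $1/2$.
\end{enumerate}
\end{cor}

Part (i) assumes neither independence nor uniformity. The count also gives the exact tolerance to adversarial points, although the converse needs a further construction.

\begin{thm}[Adversarial points]\label{adv}
Fix $0<\eps<1/2$ and $\beta>0$. Let $R$ be a uniformly random subset of $[n]$ of size $N=\lfloor n^{1/2-\eps}\rfloor$. Call $V$ an \emph{extension} if $R\subseteq V\subseteq[n]$ and $|V|\le(1+\beta)N$. With probability tending to one as $n\to\infty$,
\begin{enumerate}[(i)]
\item if $\beta<2\eps$, Algorithm \ref{algo} with parameter $\eps/2$ recovers every extension;
\item if $\beta>2\eps$, two extensions of different sizes have the same distance set.
\end{enumerate}
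\end{thm}

Two points are left open. When $k\ge\log^2n$ is known to the decoder, the upper and lower bounds differ by a factor $e^{O(k)}(\log n)^{k/2}$. Also, Theorem \ref{main}(iii) identifies $V$ as the unique sparsest solution, and does not rule out solutions with more than $k$ points.

\section{Theory}

Throughout, $D=V-V=W\cup(-W)$.

\subsection{Hidden Points}

Call a set $B$ \emph{closed} if $0\notin B$ and $B\subseteq B-B$. A nonempty closed set has the same distance set as $B\cup\{0\}$, so the point $0$ is hidden. A single relation $a+b=s$ among elements of $B$ writes two of them as differences, namely $a=s-b$ and $b=s-a$. Thus $k/2$ relations can close a set of size $k$, leaving $k/2$ free parameters. This is the source of the quantity $n^{k/2}$.

To measure how nearly an integer $y$ is hidden by $V$, put
\[
V[y]=\{v\in V:\ v-y=a-b\text{ for some }a,b\in V\text{ with }a\notin\{v,b\}\}.
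\]
If $y\notin V$, the restriction on $a$ holds automatically. Hence
\begin{equation}\label{out}
V[y]=V\cap(y+D)\qquad\text{for }y\notin V.
\end{equation}

\subsection{Intersection Step}

For any $v_0,\dots,v_t\in V$ we have $V\subseteq\bigcap_{i}(v_i+D)$. In \cite{jh}, suitable points $v_i$ are inferred with the help of the largest distances. These depend on a few points near the ends of $V$, which an adversary can control. We instead show that some choice of a constant number of points leaves few false candidates, and we try every choice.

\subsection{Pruning Step}

For a set $Z\supseteq V$, let $G(Z)$ be the graph on $Z$ which joins $z$ and $z'$ when $z-z'\notin D$. No edge has both ends in $V$. To \emph{prune} $Z$ is to delete a vertex of maximum degree, repeatedly, until no edge remains.

Let $\theta>0$ be a small constant, fixed in \eqref{const} below. A \emph{witness} for a $k$-element set $V$ is a subset $X\subseteq V$ such that
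\begin{equation}\label{wit}
|X|\ge\sqrt k\qquad\text{and}\qquad |X\cap V[y]|\le\theta|X|^2/k\quad\text{for every integer }y.
\end{equation}
By \eqref{out}, each vertex of $Z\setminus V$ is then joined to at least $(1-\theta)|X|$ points of $X$. Each vertex of $V$ has degree at most $|Z\setminus V|$. Consequently,
\begin{equation}\label{prune}
|Z\setminus V|<(1-\theta)|X|\quad\Longrightarrow\quad\text{pruning $Z$ gives exactly $V$.}
\end{equation}

\section{Algorithm}

\begin{algorithm}[H]
\caption{Recovery with parameter $\eps$}
\label{algo}
\textbf{Input:} Distance set $W$\\
\textbf{Output:} A set with distance set $W$, or a report of failure
\begin{enumerate}[1.]
\item Put $D=W\cup(-W)$ and $t=\lceil24/\eps\rceil$.
\item For each $(d_1,\dots,d_t)\in D^t$, form $Z=D\cap\bigcap_{i=1}^t(d_i+D)$.
\item Prune each $Z$, and keep the result if its distance set is $W$.
\item Output a smallest set kept. If none was kept, report failure.
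\end{enumerate}
\end{algorithm}

Since $|D|\le k^2$, the algorithm uses $k^{O(1/\eps)}$ operations. Lemma \ref{container} justifies step 2, Lemma \ref{found} step 3 and Lemma \ref{unique} step 4. Lemmas \ref{nowit} and \ref{fewpred} count the sets to which these do not apply.

\subsection{Circular Pairwise Distances (Beltway problem)}

The results of Section 3 also hold for $V\subseteq\mathbb Z/n\mathbb Z$, with input $D=V-V$ and with copies taken modulo $n$. Here the algorithm is given $n$, which need not be prime.

For the upper bound, replace the ranges $[n]$ and $(-n,2n)$ below by $\mathbb Z/n\mathbb Z$. The only estimate that changes is the number of solutions of the $r$ rationally independent equations in Lemma \ref{nowit}. They have a nonzero $r\times r$ minor $\Delta$, and $|\Delta|\le3^r$ because each row has $\ell_1$ norm $3$. By the Smith normal form, they have at most $3^rn^{k-r}$ solutions modulo $n$. The factor $3^r$ is absorbed in $C^k$.

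For the lower bounds, the examples with different sizes remain valid modulo $n$. The examples of Lemma \ref{same} should be built inside $[0,n/3)$, where sets that are copies modulo $n$ are also copies as integer sets.

\section{Proof of Main Theorem}

Suppose $n>n(\eps)$ and $12\le k\le n^{1/2-\eps}$. The first two lemmas give the lower bounds.

\begin{lem}\label{closed}
Let $M=\lfloor(n-1)/2\rfloor$. The interval $\{-M,\dots,M\}$ has at least $c^kn^{\lfloor k/2\rfloor}$ closed subsets of size $k$.
\end{lem}
\begin{proof}
Put $j=\lfloor k/2\rfloor$ and choose $x_1,\dots,x_j$ independently and uniformly from $\{1,\dots,M\}$, with indices read modulo $j$. Let $B$ consist of the numbers $x_i$ and $x_{i+1}-x_i$, together with $-x_1$ if $k$ is odd. Since $x_i=x_{i+1}-(x_{i+1}-x_i)$, we have $B\subseteq B-B$.

These $k$ linear forms are distinct and nonzero, and two distinct forms agree with probability at most $1/M$. So $|B|=k$ and $0\notin B$ with probability at least $1-k^2/M$.

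For $i\ne i'$, draw an arc from $x_i$ to $x_{i'}$ if $x_{i'}-x_i\in B$. An arc with $i'\ne i+1$ is present with probability at most $k/M$. By Markov's inequality, there are more than $2j$ arcs in all with probability at most $k^2/M$. Hence at least $M^j/2$ tuples give a closed set of size $k$ and at most $2j$ arcs.

To recover such a tuple from $B$, choose the subset $\{x_1,\dots,x_j\}$, the element $x_1$, and an outgoing arc at each vertex. The out-degrees sum to at most $2j$, so their product is at most $2^j$. Each $B$ thus arises from at most $2^kj2^j$ of these tuples, and the bound follows.
\end{proof}

\begin{lem}\label{same}
There are at least $e^{-k}n^{-4}(n/\log n)^{k/2}$ disjoint pairs of $k$-subsets of $[n]$ in which the two sets have the same distance set but are not copies.
\end{lem}
\begin{proof}
Put $h=\lceil k/\log n\rceil+2$, $j=\lfloor(k-1)/2\rfloor-h$ and $H=\{0,\dots,k-2j\}$. Then $j\ge k/2-k/\log n-4\ge1$ and $\max H\ge2h+1$. Since $k^2=o(n)$, there is room in $[n]$, to the right of $H$, for $j$ blocks of $\lceil n/k\rceil$ consecutive integers, each preceded and followed by $2h$ unused integers. Choose $z_i$ in the $i$th block and $s_i\in\{1,\dots,h\}$. For $y\in\{h,h+1\}$ let
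\[
V_y=(H\setminus\{y\})\cup\bigcup_{i=1}^j\{z_i,\,z_i+s_i\}.
\]
This set has $k$ elements. Restoring $y$ creates no new distance. Indeed,
\[
z_i-y=(z_i+s_i)-(y+s_i),\qquad (z_i+s_i)-y=z_i-(y-s_i),
\]
where $y\pm s_i\in H\setminus\{y\}$. Every distance within $H$ is realized from the point $0$, except for $y=(y+1)-1$. So $V_h$ and $V_{h+1}$ have the same distance set.

The two sets are different and have the same minimum, so they are not translates. Both begin with $0,1,2$ and neither ends with three consecutive integers, so they are not reflections. The number of choices is at least $(nh/k)^j\ge(n/\log n)^j$, which gives the bound.
\end{proof}

We turn to the upper bound. Put
\begin{equation}\label{const}
p=\frac{\eps}{12},\qquad m=\lceil p^{-3}\rceil,\qquad t=\lceil2/p\rceil,\qquad\theta=\frac{p}{12tm^2}.
\end{equation}
We may assume that $k$ is large in terms of $\eps$. For bounded $k$, a large $C$ makes the bound in Theorem \ref{main}(iii) exceed $n^k$.

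The next lemma shows that the rate of one relation for every two points cannot be beaten.

\begin{lem}\label{rank}
Let $e_1,\dots,e_k$ be the standard basis of $\mathbb Q^k$ and let $I\subseteq\{1,\dots,k\}$. For each $i\in I$ let $f_i=e_i+e_{b_i}-e_{a_i}$, where $a_i\notin\{i,b_i\}$. Then the vectors $f_i$ have rank at least $|I|/2$.
\end{lem}
\begin{proof}
Both sides add over the components of the hypergraph of supports, so assume that it is connected. Let it have $s$ vertices. Since $f_i$ is positive at $i$, we have $|I|\le s$.

Choose a vector of smallest support. Then keep choosing vectors whose support meets, but is not contained in, the union of the supports chosen so far. This gives $r$ independent vectors covering all $s$ vertices, and $s\le2r+1$. We are done if $s\le2r$ or if the rank exceeds $r$.

In the remaining case all supports have size three, each chosen vector after the first brings two new vertices, and the chosen vectors span every $f_i$. Write $f_i$ as a combination of $h$ chosen vectors with nonzero coefficients. Their supports have total size $3h$ and a union of size at least $2h+1$. So at least $2(2h+1)-3h=h+2$ vertices lie in exactly one of them. All these vertices belong to the support of $f_i$, which forces $h=1$. Every vector has coordinate sum $1$, so $f_i$ equals a chosen vector. A chosen vector has only two positive coordinates, and hence equals $f_i$ for at most two values of $i$. Thus $|I|\le2r$.
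\end{proof}

\begin{lem}\label{nowit}
At most $C_1^kn^{k/2+C_1\sqrt k}$ of the $k$-subsets of $[n]$ have no witness, where $C_1=C_1(\eps)$.
\end{lem}
\begin{proof}
Let $V$ have no witness, and put $X_0=V$. While $|X_{j-1}|\ge\sqrt k$, choose an integer $y_j$ for which the second inequality in \eqref{wit} fails for $X_{j-1}$, and put $X_j=X_{j-1}\setminus V[y_j]$. Since $V[y_j]$ is nonempty, $y_j\in(-n,2n)$. We have
\[
|X_j|\le\frac{|X_{j-1}|}{1+\theta|X_{j-1}|/k},\qquad\text{and by induction}\qquad|X_j|\le\frac{k}{1+\theta j}.
\]
The process stops within $J=\lceil\sqrt k/\theta\rceil$ rounds, having removed more than $k-\sqrt k$ points. Let $\ell(v)$ be the round in which $v$ is removed. Summing over the removed points,
\begin{equation}\label{labels}
\sum_v\log\ell(v)\le\sum_{j\ge1}\frac{k}{1+\theta j}\log\frac{j+1}{j}\le\frac k\theta\sum_{j\ge1}\frac1{j^2}\le\frac{2k}\theta .
\end{equation}

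Take any of the $k!$ orderings $(v_1,\dots,v_k)$ of $V$. Each removed point $v_i$ satisfies an equation
\[
v_i+v_{b_i}-v_{a_i}=y_{\ell(v_i)},\qquad a_i\notin\{i,b_i\}.
\]
By Lemma \ref{rank}, some $r=\lceil(k-\sqrt k)/2\rceil$ of these equations have independent left sides. We count the possible systems of $r$ such equations.

There are at most $(3n)^J$ choices for the $y_j$, at most $2^k$ for the set of indices $i$, and at most $k^{2r}\le k^k$ for the $a_i$ and $b_i$. By \eqref{labels}, the $r$ labels have product at most $e^{2k/\theta}$. The number of such label sequences is at most
\[
e^{4k/\theta}\sum_{\ell_1,\dots,\ell_r\ge1}(\ell_1\cdots\ell_r)^{-2}\le2^ke^{4k/\theta}.
\]
Each system has at most $n^{k-r}$ solutions in $[n]^k$. Dividing by $k!\ge(k/e)^k$, we find that the number of sets is at most
\[
\big(4e^{1+4/\theta}\big)^k\,(3n)^J\,n^{(k+\sqrt k)/2}.\qedhere
\]
\end{proof}

There is one more family of exceptions. Call a $k$-subset $V$ of $[n]$ \emph{predictable} if
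\[
V\subseteq Y+S-S
\]
for some integer sets $S\subseteq[n]$ and $Y\subseteq(-n,2n)$ with $|S|\le4pk$ and $|Y|\le k^{4p}$.

\begin{lem}\label{fewpred}
At most $4^kn^{k/2}$ sets are predictable.
\end{lem}
\begin{proof}
Since $k^{4p}\le4pk$, there are at most $(3n)^{8pk}$ pairs $(S,Y)$. For each of them $|Y+S-S|\le k^{2+4p}$, which leaves at most $(ek^{1+4p})^k$ choices of $V$. Using $k\le n^{1/2-\eps}$, the product is at most
\[
(3^{8p}e)^k\,n^{(1/2-\eps+10p)k}\le4^kn^{k/2}.\qedhere
\]
\end{proof}

Two ordered pairs are called \emph{disjoint} if no integer occurs in both. The two entries of a single pair may be equal.

\begin{lem}\label{sample}
Let $U\subseteq[n]$ and $Y\subseteq(-n,2n)$ satisfy $|U|\le k$ and $|Y|\le k^{4p}-1$. Call $v$ \emph{rich} if there are $m$ disjoint pairs $(a,b)\in U^2$, each satisfying $v\in Y+a-b$. If all but at most $pk$ points of $V$ are rich, then $V$ is predictable.
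\end{lem}
\begin{proof}
Form $S_0$ by keeping each element of $U$ independently with probability $p$. A rich point lies outside $Y+S_0-S_0$ with probability at most $(1-p^2)^m\le e^{-1/p}\le p$. Put
\[
S=S_0\cup\{0\}\cup\big(V\setminus(Y+S_0-S_0)\big).
\]
Then $V\subseteq(Y\cup\{0\})+S-S$, and $E|S|\le3pk+1\le4pk$. Some outcome therefore has $|S|\le4pk$.
\end{proof}

\begin{lem}\label{container}
If $V$ is not predictable, there are $v_1,\dots,v_t\in V$ with
\[
\Big|\bigcap_{i=1}^t(v_i+D)\Big|\le4tmk .
\]
\end{lem}
\begin{proof}
We build a set $Y$ and, for each $v\in V$, a list of disjoint pairs from $V^2$. All start empty. An integer $y$ \emph{helps} $v$ if the list of $v$ has fewer than $m$ pairs, and $v-y=a-b$ for some $(a,b)\in V^2$ disjoint from all of them. While some $y$ helps at least $k^{1-2p}$ points, put $y$ in $Y$ and append one such pair to the list of each point it helps.

The lists hold at most $mk$ pairs in total, so the process ends with $|Y|\le mk^{2p}\le k^{4p}-1$. Also $Y\subseteq(-n,2n)$. Let $P$ be the set of points whose final lists have fewer than $m$ pairs. Lemma \ref{sample} with $U=V$ gives $|P|>pk$.

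For $v\in P$, let $B_v$ be the set of integers $v-a+b$, where $a,b\in V$ and at least one of $a,b$ occurs in the list of $v$. Then $|B_v|\le4mk$, and every $y\in(v+D)\setminus B_v$ still helps $v$.

Choose $v_1,\dots,v_t$ independently and uniformly from $P$. Each integer now helps fewer than $k^{1-2p}$ points, and at most $k^3$ integers help any point. The expected number of integers which help all the $v_i$ is thus at most
\[
k^3\,(k^{-2p}/p)^t\le p^{-t}/k<1 .
\]
For some choice there is no such integer, and then $\bigcap_i(v_i+D)\subseteq\bigcup_iB_{v_i}$.
\end{proof}

\begin{lem}\label{found}
If $V$ has a witness and is not predictable, then step 3 of Algorithm \ref{algo} keeps a translate of $V$.
\end{lem}
\begin{proof}
Let $X$ be a witness, and let $Z_0\supseteq V$ be the intersection in Lemma \ref{container}. Choose $v_0$ uniformly from $X$ and put $Z=Z_0\cap(v_0+D)$. By \eqref{out} and \eqref{wit}, an integer $y\notin V$ lies in $v_0+D$ with probability at most $\theta|X|/k$. So some $v_0$ gives
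\[
|Z\setminus V|\le4tm\theta|X|\le|X|/3 .
\]
The algorithm forms $Z-v_0$ when $d_i=v_i-v_0$. By \eqref{prune}, pruning it gives $V-v_0$.
\end{proof}

\begin{lem}\label{unique}
If $V$ has a witness and is not predictable, then every set $U$ with $|U|\le k$ and $U-U=D$ is a copy of $V$.
\end{lem}
\begin{proof}
Let $X$ be a witness and suppose that $U$ is not a copy of $V$. The two sets have the same diameter, so we may assume $U\subseteq[n]$. We claim that
\begin{equation}\label{overlap}
|U'\cap X|\le\theta|X|\qquad\text{for every copy $U'$ of $U$.}
\end{equation}
If there is a point $y\in U'\setminus V$, then $U'\cap V\subseteq V[y]$ by \eqref{out}. Otherwise $U'\subsetneq V$, and we take $y\in V\setminus U'$. For $v\in U'$ we can write $v-y=a-b$ with $a,b\in U'$. Here $a\ne b$ because $v\ne y$, and $a\ne v$ because $b\ne y$. So again $U'\cap V\subseteq V[y]$. In both cases \eqref{overlap} follows from \eqref{wit}.

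For each $v\in V$ and $x\in X$, fix a pair $(a,b)\in U^2$ with $v-x=a-b$. Given $v$ and $u\in U$, the equation $a=u$ forces $x\in(v-u)+U$, and $b=u$ forces $x\in(v+u)-U$. By \eqref{overlap}, at most $2\theta|X|$ values of $x$ give a pair containing $u$.

Choose $x_1,\dots,x_m$ independently and uniformly from $X$, and put $Y=\{x_1,\dots,x_m\}$. For fixed $v$, the pairs belonging to two different indices intersect with probability at most $4\theta$. Hence $v$ is rich for $U$ and $Y$ with probability at least $1-2m^2\theta\ge1-p$. For some $Y$, all but at most $pk$ points are rich. By Lemma \ref{sample}, $V$ is predictable, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For each $B$ in Lemma \ref{closed}, a decoder fails on $B+M$ or on $(B\cup\{0\})+M$. This gives (i). It also fails on one member of each pair in Lemma \ref{same}, which gives (ii).

If $V$ has a witness and is not predictable, Lemma \ref{found} shows that the algorithm outputs a solution with at most $k$ elements. By Lemma \ref{unique}, every such solution is a copy of $V$. Lemmas \ref{nowit} and \ref{fewpred} bound the number of other sets, which gives (iii).
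\end{proof}

\begin{proof}[Proof of Corollaries \ref{prob} and \ref{ent}]
The first corollary follows from $(n/k)^k\le\binom nk\le(en/k)^k$ and $\binom n{k+1}\le n\binom nk$, since $n^{\sqrt k}\le e^k$ when $k\ge\log^2n$.

In the second, $n\ge k$ is large. The hypothesis of (i) implies $\binom nk\ge n^{(1/2+\eps)k}$, so $k\le en^{1/2-\eps}\le n^{1/2-\eps/2}$. By Theorem \ref{main}(iii), the failure probability is at most $C^kn^{C\sqrt k-\eps k}\le n^{-\eps k/2}$. For (ii), choose uniformly among the sets in Lemma \ref{same}.
\end{proof}

\section{Proof of the Adversarial Threshold}\label{sec:adv}

For Theorem \ref{adv}(ii), we must extend a typical $R$ to a closed set. We do this by arranging for each added point to take part in several relations with points of $R$.

Put $M=\lfloor(n-1)/2\rfloor$ and shift $[n]$ by $-M$. With probability $1-o(1)$, the set $R$ avoids $0$ and $M+1$. By conditioning on $M+1\notin R$, we may assume that $n=2M+1$ and that the ground set is $\Omega=\{-M,\dots,M\}$. Write
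\[
\alpha=\tfrac12-\eps,\qquad\lambda=\frac{\alpha}{1-2\alpha},\qquad\text{so that}\quad N\sim n^\alpha\quad\text{and}\quad1+2\lambda=\frac1{2\eps}.
\]

\begin{lem}\label{kernel}
Let
\[
K(x,z)=\frac{\max(|x|,|z|,|x-z|)}{M(M+1)}\quad\text{if }x,z,x-z\in\Omega,
\]
and let $K(x,z)=0$ otherwise. Then $K$ is a Markov kernel on $\Omega$ and $K\le2/n$. If $x$ is uniform on $\Omega$ and $z$ is drawn from $K(x,\cdot)$, then each of $z$, $x-z$ and $z-x$ is uniform on $\Omega$.
\end{lem}
\begin{proof}
For $x\ge0$, the numerators sum to $x(x+1)+2\sum_{i=x+1}^Mi=M(M+1)$. Also $K\le1/(M+1)$. The remaining claims follow from the symmetries $K(x,z)=K(-x,-z)=K(z,x)=K(x,x-z)$.
\end{proof}

Fix an integer $L\ge3$. A random \emph{chain} is generated as follows. Choose $x_1$ uniformly from $\Omega$, and draw $x_{i+1}$ from $K(x_i,\cdot)$ for $1\le i<L$. We call $x_1,\dots,x_L$ the \emph{spine}. Given the spine, draw $z_{ij}$ independently from $K(x_i,\cdot)$, for $1\le i\le L$ and $1\le j\le\lfloor\lambda i\rfloor-\lfloor\lambda(i-1)\rfloor$. The \emph{entries} of the chain are the \emph{steps} $x_{i+1}-x_i$ and the members of the \emph{couples} $\{z_{ij},\,x_i-z_{ij}\}$. Their number is
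\[
g=L-1+2\lfloor\lambda L\rfloor .
\]

By Lemma \ref{kernel}, each entry is uniform on $\Omega$, and the joint law of the variables is at most a constant times the uniform law. Regard a set $A$ of entries as a set of linear forms in the variables. It then takes any prescribed values with probability $O(n^{-\rk A})$. Call a chain \emph{proper} if its entries are distinct and its spine avoids $0$. This has probability $1-O(1/n)$.

\begin{lem}\label{balance}
For a set $A$ of entries, let $\phi(A)=\rk A-(1-\alpha)|A|$. If $|A|\ge2$, then $\phi(A)>\alpha$.
\end{lem}
\begin{proof}
If $A$ contains just one member of a couple, that member has a variable $z_{ij}$ which occurs nowhere else in $A$. It contributes $\alpha$ to $\phi$. Set all such members aside.

The steps in $A$ split the spine into intervals. Different intervals, with the couples attached to them, involve disjoint variables, so $\phi$ adds over them. Consider an interval with $s$ steps and $u$ couples in $A$. If $u=0$, it contributes $\alpha s$. If $u\ge1$, it has $s+2u$ forms of rank $s+1+u$. Since $u<\lambda(s+1)+1$, its contribution is
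\[
\alpha s+1-(1-2\alpha)u>\alpha s+1-\alpha(s+1)-(1-2\alpha)=\alpha .
\]
So every nonempty part contributes at least $\alpha$, with equality only if it is a single form.
\end{proof}

We use the following theorem of Kahn \cite{kahn}. \emph{For every $g$ and $\eta>0$ there is $\sigma>0$ with this property. Suppose the edges of a $g$-uniform hypergraph carry weights $w(e)\ge0$, with total at most $1$ at each vertex and at most $\sigma$ at each pair of distinct vertices. Then there are at least $(1-\eta)\sum_ew(e)$ pairwise disjoint edges.}

\begin{lem}\label{tile}
Fix $\eta>0$. With probability $1-o(1)$, there are proper chains whose sets of entries are disjoint subsets of $R$ and cover all but at most $3\eta N$ of its points.
\end{lem}
\begin{proof}
Let $R'$ contain each point of $\Omega$ independently with probability $q=N/n$. We can couple $R$ and $R'$ so that one contains the other, and then they differ in $o(N)$ points with probability $1-o(1)$. It suffices to cover all but $2\eta N+o(N)$ points of $R'$.

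For a $g$-element set $e\subseteq\Omega$, let $\mu(e)$ be the probability that the random chain is proper and has $e$ as its set of entries. Put
\[
w(e)=(N/g)\,q^{-g}\mu(e)\quad\text{if }e\subseteq R',
\]
and $w(e)=0$ otherwise. The edges of our hypergraph are the sets of positive weight. Let $d(v)$ and $d(v,v')$ be the total weights at a vertex and at a pair. Then $E\sum_vd(v)=(1-o(1))N$. For the second moments, put
\[
T_i=E\sum_{|e\cap e'|=i}w(e)w(e')=(N/g)^2q^{-i}\sum_{|e\cap e'|=i}\mu(e)\mu(e').
\]
For $i=1$ the last sum is at most $g^2/n$, because the entries are uniform. So $T_1\le N$. For $i\ge2$ it is $O(\max_{|A|=i}n^{-\rk A})$, since, given $e$, some $i$ entries of the second chain must take values in $e$. Lemma \ref{balance} gives
\[
T_i=O\Big(N^2\max_{|A|=i}n^{-\phi(A)}\Big)=o(N).
\]
Now $E\sum_vd(v)^2=\sum_iiT_i\le N+o(N)$ and $E|R'|=N$. Therefore
\[
E\sum_{v\in R'}(d(v)-1)^2=o(N),\qquad E\sum_{v\ne v'}d(v,v')^2=\sum_ii(i-1)T_i=o(N).
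\]

With probability $1-o(1)$, both random sums are $o(N)$ and $|R'|=N+o(N)$. By the Cauchy--Schwarz inequality, $\sum_ew(e)=N/g+o(N)$. Take $\sigma\le\eta$ from Kahn's theorem, and delete every edge containing a vertex with $d(v)>1+\sigma$ or a pair with $d(v,v')>\sigma$. The weight deleted is at most
\[
\frac{1+\sigma}{\sigma^2}\sum_{v\in R'}(d(v)-1)^2+\frac1\sigma\sum_{v\ne v'}d(v,v')^2=o(N).
\]
Divide the remaining weights by $1+\sigma$. Kahn's theorem now gives at least $(1-2\eta-o(1))N/g$ disjoint edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adv}]
(i) A $k$-element set has at most $2^k$ subsets. By Theorem \ref{main}(iii) with $\eps/2$, the number of sets $R$ having an extension on which the algorithm fails is at most
\[
\sum_{N\le k\le(1+\beta)N}(2C)^kn^{k/2+C\sqrt k}\le n^{(1/2+\beta/2+o(1))N}.
\]
There are $\binom nN\ge n^{(1/2+\eps-o(1))N}$ sets $R$ in all, and $\beta/2<\eps$.

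(ii) As $L\to\infty$ we have $(L+1)/g\to2\eps$. Fix $L$ and $\eta$ with $(L+1)/g+3\eta<\beta$. Take the chains of Lemma \ref{tile}, of which there are at most $N/g$, and let $B_0$ be the union of $R$ and their spines. Then $0\notin B_0$.

Every step and every $x_i-z_{ij}$ lies in $B_0-B_0$. So do
\[
z_{ij}=x_i-(x_i-z_{ij})\qquad\text{and}\qquad x_i=x_{i+1}-(x_{i+1}-x_i)\quad(i<L).
\]
This accounts for all of $B_0$ except the uncovered points of $R$ and the last point of each spine. For each such point $z$, add a point $z'\in\Omega\setminus\{0\}$ with $|z-z'|=1$. Finally add $-1$, $1$ and $2$, and call the result $B$.

Each of $z,z'$ is the other minus $1$ or minus $-1$, and the set $\{-1,1,2\}$ is closed. Hence $B$ is closed. Moreover
\[
|B\cup\{0\}|\le N+(L+1)N/g+3\eta N+4\le(1+\beta)N .
\]
Thus $B$ and $B\cup\{0\}$ are extensions of different sizes with the same distance set.
\end{proof}

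\section{Numerical Examples}

Small instances of the constructions can be checked by hand. In Lemma \ref{closed}, the cycle $(x_1,x_2,x_3)=(1,4,11)$ has differences $3,7,-10$ and gives the closed set $\{-10,1,3,4,7,11\}$. Shifting by $10$ gives the example in the introduction.

In Lemma \ref{same}, take $h=3$ and $H=\{0,\dots,7\}$, with $(z_1,s_1)=(20,2)$ and $(z_2,s_2)=(41,3)$. The sets
\begin{align*}
V_3&=\{0,1,2,4,5,6,7,20,22,41,44\},\\
V_4&=\{0,1,2,3,5,6,7,20,22,41,44\}
\end{align*}
have the same size and are not copies, yet both have
\[
W=\{0,\dots,7\}\cup\{13,\dots,22\}\cup\{24\}\cup\{34,\dots,44\}.
\]

In Theorem \ref{adv}, take $\eps=1/6$, so that $N\sim n^{1/3}$ and $\lambda=1$. Each point of a long spine then accounts for one step and one couple, which are three points of $R$. The threshold is $(1/3+o(1))N$ added points.

\end{document}
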